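# A Short Proof that Folding Networks Approximate in Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Hammer's theorem that folding networks approximate every measurable function on real labeled trees in probability. The network numbers finitely many rounded trees and recovers these numbers with a step function of one variable. Neither arithmetic on strings nor an approximation theorem for feedforward networks is needed. The proof also gives more than the original statement: encoding dimension one, a single hidden layer in the recursive part for every fan-out, and no differentiability assumption.

## 1. Introduction

Terms, formulas, and many other structured objects are naturally written as labeled trees. A folding network [4] reads such a tree from the leaves to the root, applying one and the same feedforward network at every node. Hammer [5] proved that these networks approximate any measurable function in probability. Her proof rounds the labels and stores the rounded tree as a string of digits, together with its length. Concatenating strings requires products. These are assembled from squares in a network of logarithmic depth, and the squares are simulated by difference quotients of the activation. A feedforward approximation theorem [6] then supplies the output. Related results for graph neural networks [3, 11] need only one real state. They also reduce the problem to finitely many inputs and code trees by numbers, and they rely on general feedforward approximators for the transition.

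How much of this machinery is necessary? We will show that *step functions of one variable* suffice for the recursive part. Only finitely many rounded trees matter, so we number them arbitrarily. A tree is determined by its root label and the numbers of its children, and a single neuron can compress these data into a code. One step function, chosen afterwards, turns each code back into the number of its tree. Moreover, only *pointwise* convergence is needed when the steps are replaced by squashing neurons, so no error has to be estimated along the tree.

Several ingredients are known. The rounding is Hammer's [5]. Naming a tree by the numbers of its children is the device of the tree isomorphism algorithm in [1], and steep sigmoids are a standard means of simulating automata [2, 9]. Our construction of the output adapts the differentiation argument of [8], in the interpolation form found in [10]. The contribution of this note is the resulting encoder and the short proof it allows.

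## 2. The architecture

We use the notation of [5]. Fix $k\ge 1$. The set $(\mathbb R^m)_k^*$ of finite trees consists of the empty tree nil and all $a(t_1,\dots,t_k)$, where $a\in\mathbb R^m$ is a label and $t_1,\dots,t_k$ are trees. Both nil and $t$ count as subtrees of $t$. Given $g:\mathbb R^{m+kl}\to\mathbb R^l$ and an **initial context** $y\in\mathbb R^l$, put

$$\tilde g_y(\mathrm{nil})=y,\qquad \tilde g_y(a(t_1,\dots,t_k))=g(a,\tilde g_y(t_1),\dots,\tilde g_y(t_k)).$$

**Definition 1** *A **folding network** with **encoding dimension** $l$ is a composition $h\circ\tilde g_y$ in which $g:\mathbb R^{m+kl}\to\mathbb R^l$ and $h:\mathbb R^l\to\mathbb R^n$ are feedforward networks.*

The trees of one shape form a Euclidean space. We give $(\mathbb R^m)_k^*$ the topology and the Borel sets of the disjoint union of these countably many spaces. Thus a compact set of trees has finitely many shapes and bounded labels.

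## 3. Approximation in probability

Let $P$ be a probability measure on $(\mathbb R^m)_k^*$. Activations are taken to be Borel measurable, so that the probabilities below are defined. A function $\tau$ is *squashing* if it is monotone with limits $0$ at $-\infty$ and $1$ at $+\infty$. As usual for discontinuous activations, *nonpolynomial* means not almost everywhere equal to a polynomial.

**Theorem 2** *Let $\tau$ be squashing, let $\sigma$ be continuous and injective on some nonempty open interval $I$, and let $\rho$ be locally Riemann integrable and nonpolynomial. For every measurable $f:(\mathbb R^m)_k^*\to\mathbb R^n$ and every $\epsilon>0$ there is a folding network with encoding dimension $1$ such that*

$$P\big(t : |f(t)-h\circ\tilde g_y(t)|>\epsilon\big)<\epsilon .$$

*Here $g$ has one hidden layer with activation $\tau$ and an output neuron with activation $\sigma$, and $h$ has one hidden layer with activation $\rho$ and linear outputs.*

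**Proof:** The first step makes the problem finite. By Lusin's theorem, $f$ is continuous on a compact set $K$ with $P(K)>1-\epsilon$. For $\delta>0$ write $[x]=\delta\lfloor x/\delta\rfloor$, and round labels and trees coefficientwise. By uniform continuity we can fix $\delta$ such that $|f(t)-f(t')|<\epsilon/2$ whenever $t,t'\in K$ and $[t]=[t']$. The set $S$ consisting of nil and all subtrees of the trees $[t]$, $t\in K$, is finite. Choosing one representative in $K$ for each rounding, we obtain $F:S\to\mathbb R^n$ with

$$|f(t)-F([t])|<\epsilon/2\qquad\text{for all }t\in K. \tag{1}$$

The second step assigns codes. Number the trees $s\in S$ by distinct positive integers $\nu(s)$, and define vectors in $\mathbb R^{m+k}$ by

$$v(\mathrm{nil})=0,\qquad v(a(s_1,\dots,s_k))=(a,\nu(s_1),\dots,\nu(s_k)).$$

These vectors are distinct, so the numbers $w\cdot v(s)$ are distinct for every $w$ outside finitely many hyperplanes. Fix $u\in I$ and such a $w$, so small that all $u+w\cdot v(s)$ lie in $I$. Then the codes

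$$c(s)=\sigma(u+w\cdot v(s)),\qquad s\in S,$$

are distinct. Put $y=c(\mathrm{nil})$.

The third step builds $g$. Let $H=1_{[0,\infty)}$, and call a finite sum $\gamma_0+\sum_j\gamma_jH(x-\theta_j)$ a step function. Choose two step functions:

- $\varphi$, with $\varphi(x)=[x]$ for every coefficient $x$ of a label occurring in $K$;
- $\psi$, with $\psi(c(s))=\nu(s)$ for all $s\in S$ and jumps only halfway between neighboring codes.

For $r\in\mathbb N$, obtain $\varphi_r$ and $\psi_r$ by replacing $H(x)$ with $\tau(r^2x+r)$. As $r\to\infty$, we have $\tau(r^2x+r)\to H(x)$ for every $x$, including $x=0$. Also, $\tau(r^2x_r+r)\to H(x)$ whenever $x_r\to x\neq0$. Hence $\varphi_r\to\varphi$ pointwise, and $\psi_r(z_r)\to\nu(s)$ whenever $z_r\to c(s)$. The mapping

$$g_r(a,z_1,\dots,z_k)=\sigma\Big(u+w\cdot\big(\varphi_r(a_1),\dots,\varphi_r(a_m),\psi_r(z_1),\dots,\psi_r(z_k)\big)\Big)$$

is a network of the required form. Let $e_r$ be the mapping on trees that it induces with initial context $y$. Then

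$$e_r(t)\to c([t])\qquad\text{for every subtree $t$ of a tree in $K$.} \tag{2}$$

Indeed, this holds for nil. If $t=a(t_1,\dots,t_k)$ and (2) holds for the $t_i$, then the vector in the formula for $g_r$ tends to $([a],\nu([t_1]),\dots,\nu([t_k]))=v([t])$. Since $\sigma$ is continuous on $I$, (2) holds for $t$.

The last step provides a network $h$ that is continuous at every code and satisfies $h(c(s))=F(s)$. Call $(\alpha,\beta)\in\mathbb R^2$ admissible if $\rho$ is continuous at all points $\alpha c(s)+\beta$. It suffices to show that the vectors $(\rho(\alpha c(s)+\beta))_{s\in S}$ of admissible pairs span $\mathbb R^S$, for then a basis among them serves as the hidden layer. Suppose that some $\lambda\ne0$ is orthogonal to all of them. A locally Riemann integrable function is continuous almost everywhere, so $\sum_s\lambda_s\rho(\alpha c(s)+\beta)=0$ for every $\alpha$ and almost every $\beta$. Integration against a smooth, compactly supported function $\chi(\beta)$ gives

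$$\sum_s\lambda_s\int\rho(x)\,\chi(x-\alpha c(s))\,dx=0\qquad\text{for all }\alpha.$$

Differentiating $j$ times at $\alpha=0$ yields $\big(\sum_s\lambda_sc(s)^j\big)\int\rho\,\chi^{(j)}=0$. By Vandermonde's determinant the first factor is nonzero for some $j\geq 0$. So the $j$th distributional derivative of $\rho$ vanishes, and $\rho$ is a polynomial almost everywhere, a contradiction.

Now (2) gives $h(e_r(t))\to F([t])$ for every $t\in K$. By (1) and dominated convergence,

$$\limsup_{r\to\infty}P\big(t:|f(t)-h(e_r(t))|>\epsilon\big)\le 1-P(K)<\epsilon .$$

Take $g=g_r$ for a large $r$. □

This contains Theorem 2 of [5] in full. That theorem makes the same assumptions on $h$, and it allows encoding dimension $2$ and $O(\log k)$ layers in $g$. The activations of $g$ are assumed there to be $C^2$ near some point with nonvanishing second derivative, and also squashing in the first hidden layer. Such an activation has nonzero first derivative on some interval, so it can serve as $\sigma$. Our $g$ has two layers for every $k$, and an unused second output neuron gives dimension exactly $2$.

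The spanning argument in the last step only replaces the citation of [6] in the original proof. It also shows that $|S|$ hidden neurons suffice for $h$. The price of the simpler encoder is width: $g$ spends $k(|S|-1)$ neurons on the copies of $\psi$. We therefore do not recover the neuron count for symbolic interpolation that is quoted in [5] after the theorem.

The same codes give the variant with small weights, Corollary 3 of [5], again in dimension one. Only here do we use Hornik's theorem [6]: for a locally Riemann integrable, nonpolynomial activation and any $B>0$, every continuous function on a compact subset of $\mathbb R^d$ is a uniform limit of networks with one hidden layer, linear outputs, and input weights in $[-B,B]$. Biases are not counted as weights. The output weights can be put in $[-B,B]$ as well, by repeating hidden neurons. Feedforward approximation is used similarly to simulate a finite computation in [7, Theorem 10].

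**Corollary 3** *Theorem 2 remains true if $\tau$ is only locally Riemann integrable and nonpolynomial, and all weights are required to lie in $[-B,B]$ for a given $B>0$.*

**Proof:** Keep $K,S,F,c,\varphi,\psi$, which do not depend on $\tau$. Choose disjoint compact intervals $J_s$, with $c(s)$ in their interior, on which $\psi=\nu(s)$. Remove from $[-r,r]$ the interval $(\theta-1/r,\theta)$ for each jump $\theta$ of $\varphi$. The remaining compact sets $A_r$ increase to $\mathbb R$, and the restriction of $\varphi$ to each of them is continuous. Fix $r$ such that the set $K'$ of trees in $K$ with all labels in $A_r^m$ has probability greater than $1-\epsilon$.

The function

$$G(a,z)=u+w\cdot\big(\varphi(a_1),\dots,\varphi(a_m),\psi(z_1),\dots,\psi(z_k)\big)$$

is continuous on the compact set $A_r^m\times(\bigcup_sJ_s)^k$. Choose $\eta>0$ such that, for every $s$, $\sigma$ maps the $\eta$-neighborhood of $u+w\cdot v(s)$ into $J_s$. By Hornik's theorem, take a network $G'$ within $\eta$ of $G$ on this compact set, and a network $h$ within $\epsilon/2$ of $F(s)$ on each $J_s$. For $g=\sigma\circ G'$, induction gives $\tilde g_y(t)\in J_{[t]}$ for all subtrees $t$ of trees in $K'$. By (1), the error on $K'$ is less than $\epsilon$. □

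## 4. Conclusion

For approximation in probability, a folding network only has to tell finitely many rounded trees apart. One step function for the labels, one for the codes, and one output neuron achieve this. Consequently, a single real state and a single hidden layer in the recursive part suffice for any fan-out. The argument depends on discarding a set of small probability, so it leaves untouched the obstacles to approximation in the maximum norm described in [5].
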